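# Smoothed Complexity of Extended ν-Support Vector Machine Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Extended ν-support vector classification (Eν-SVC) minimizes the conditional value-at-risk of the margin error over the unit sphere. In its non-convex range, it is trained by solving a sequence of linear programs. This sequence is known to be finite, but its length has remained open. In this paper, we first show that the length can be exponential in the dimension $n$. We then determine what happens when all $m$ training inputs are perturbed by Gaussian noise of size $\sigma$. The expected number of iterations from the worst initial point is at most $(m/\sigma)^{O(n^{1/3})}$, and it can be $2^{\Omega(n^{1/3})}$ with $m=O(n)$ and $\sigma=n^{-9}$. Thus noise makes the algorithm subexponential but not polynomial, and the exponent $1/3$ is exact.

## 1. Introduction

In ν-support vector classification (ν-SVC), a single parameter ν controls both the margin errors and the sparseness of the classifier (Schölkopf et al., 2000). Below a data-dependent threshold of ν, however, the solution collapses to zero (Chang & Lin, 2001). Perez-Cruz et al. (2003) removed this defect by fixing the norm of the normal vector and admitting negative margins. The resulting method, Eν-SVC, often predicts best in the newly opened range, where its training problem is non-convex.

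Takeda and Sugiyama (2008) identified Eν-SVC with minimization of the *conditional value-at-risk* (CVaR). They also asked how fast its training converges, and gave a local search that stops after finitely many linear programs. Their bound is the number of corners of the problem, which is $m^{O(n)}$.

This leaves two questions. The first is whether exponentially many iterations can really occur. The second is whether slow convergence survives measurement noise. For the shadow-vertex simplex method and for $k$-means it does not: both are exponential in the worst case and polynomial after a small random perturbation of the input (Spielman & Teng, 2004; Vattani, 2011; Arthur et al., 2011). We answer both questions for Eν-SVC, and the second answer is of a different kind. Up to a logarithmic factor in the exponent, the smoothed number of iterations is $\exp(n^{1/3})$. We are not aware of another algorithm whose smoothed complexity has been shown to have such an intermediate order.

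Section 2 reviews the algorithm and related work. In Section 3, we construct an exponentially long run and show that a copy of it can be found inside a noisy training set of higher dimension. Roughly speaking, a run of length $2^p$ needs $p^2$ coefficients that are accurate to $p$ bits each. The choice of the initial point supplies $n$ bits with which to cancel the noise, which gives $p\approx n^{1/3}$.

In Section 4, we prove that no construction does substantially better. Slow progress forces near-degeneracy of both the primal and the dual solutions, and noise confines such solutions to about $n^{1/3}$ directions.

Section 5 concludes. Complete proofs of the lemmas are given in the Appendix.

## 2. Support Vector Classification

In this section, we fix the notation and describe the algorithm and the noise model.

### 2.1. Eν-SVC

Let $(x_i,y_i)\in\mathbb R^n\times\{\pm1\}$, $i=1,\dots,m$, be the training samples. As in Takeda and Sugiyama (2008), each of the classes $I_c=\{i: y_i=c\}$ has $m/2$ elements. For $\nu\in(0,1]$, Eν-SVC solves

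$$\min_{w,b,\xi,\rho}\ -\nu\rho+\frac1m\sum_i\xi_i\quad\text{s.t. } y_i(\langle w,x_i\rangle+b)\ge\rho-\xi_i,\ \ \xi_i\ge0,\ \ \|w\|=1. \tag{1}$$

Put $z_i=-y_ix_i$ and $\kappa=\nu m/2$. With $t_c=cb-\rho$ and the best $\xi$, $m$ times the objective is $\kappa(t_++t_-)+\sum_i[\langle z_i,w\rangle-t_{y_i}]^+$. Its minimum over $t_\pm$ is

$$F(w)=\max\Big\{\sum_i\alpha_i\langle z_i,w\rangle:\ \alpha\in[0,1]^m,\ \sum_{i\in I_+}\alpha_i=\sum_{i\in I_-}\alpha_i=\kappa\Big\}. \tag{2}$$

For a unit vector $w$, $F(w)/(\nu m)$ is the CVaR of the margin error under the best bias.

Let $t_c(w)$ be the $\lceil\kappa\rceil$-th largest value of $\langle z_i,w\rangle$ in $I_c$, and define the *residuals* $r_i(w)=\langle z_i,w\rangle-t_{y_i}(w)$. A feasible $\alpha$ attains the maximum in (2) if and only if

$$\alpha_i=1\ \text{ whenever } r_i(w)>0,\qquad \alpha_i=0\ \text{ whenever } r_i(w)<0. \tag{3}$$

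If $F$ takes negative values, then (1) reduces to a convex problem. We study the *non-convex case*, in which $F>0$ on the unit sphere.

### 2.2. Local Optimum Search

In terms of $F$, the local search of Takeda and Sugiyama (2008, Algorithm 7) reads as follows.

**Algorithm 1 (The Eν-SVC local search)**

- **Step 1:** Choose a unit vector $w_0$ and set $k=1$.
- **Step 2:** Solve the linear program $\min\{F(w):\langle w_{k-1},w\rangle=1\}$. Let $\widehat w_k$ be an extreme point of its solution set.
- **Step 3:** Stop if $\widehat w_k=w_{k-1}$. Otherwise set $w_k=\widehat w_k/\|\widehat w_k\|$, increment $k$, and return to Step 2.

Let $T$ be the largest number of iterations over all initial points and all choices in Step 2. Outside the non-convex case, we set $T=0$.

Algorithm 1 is the successive linearization method for maximizing the norm over the polytope $\{F\le1\}$. Such methods are known to terminate, and to produce a short step quickly (Mangasarian, 1996; Journée et al., 2010). These facts do not determine when they stop. For convex ν-SVC, Gärtner et al. (2012) proved an exponential lower bound on a different quantity, the complexity of the regularization path.

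### 2.3. Smoothed Analysis

We use the model of Spielman and Teng (2004). The labels and points $\bar x_i$ with $\|\bar x_i\|\le1$ are arbitrary, and the inputs $x_i\sim N(\bar x_i,\sigma^2I)$ are independent, where $0<\sigma\le1$. The *smoothed complexity* is the largest possible value of $E[T]$. As usual for local search, the initial point may depend on the perturbed data.

With this convention, the smoothed complexity is polynomial for $k$-means (Arthur et al., 2011). For local max-cut, it is quasi-polynomial in general and polynomial on complete graphs (Etscheid & Röglin, 2017; Angel et al., 2017). Superpolynomial lower bounds are known for policy iteration (Christ & Yannakakis, 2023) and for the 3-flip neighborhood of max-cut (Michel & Scott, 2023). Those constructions rely on a graph structure that the noise leaves intact. Here every coordinate of every input is perturbed, so no zero pattern survives.

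## 3. Lower Bounds on the Number of Iterations

In this section, we prove the following theorem.

**Theorem 2** *There is a constant $c>0$ such that the following holds for all large $n$. Let $m\le n^2$, and let $\kappa$ be an integer with $n<\kappa\le m/2-2n$.*

*(i) There is a training set with $T\ge2^{cn}$.*

*(ii) There are points $\bar x_i$ in the unit ball such that, for every $0<\sigma\le n^{-9}$, we have $T\ge2^{cn^{1/3}}$ with probability at least $0.99$.*

For any fixed rational $\nu\in(0,1)$, the conditions can be met with $m=O(n)$. Every linear program in our runs has a unique solution, so tie-breaking plays no role.

### 3.1. A Slow Instance

We begin with a polyhedron on which successive linearization is slow. Let $p=7h+2$ and $\bar e=(1,\dots,1)/\sqrt p\in\mathbb R^p$.

**Lemma 3** *For large $h$, there are $2p-1$ vectors $c_i\in\mathbb R^p$ of norm at most $2$, one of which is $\bar e$, with the following property. Whenever $\|\tilde c_i-c_i\|\le10^{-4p}$ for all $i$, there are points $u_0,\dots,u_N$ with $N\ge3^h$ such that:*

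*(a) $\|u_k-\bar e\|\le2^{-p}$, and consecutive points are not parallel;*

*(b) $\max_i\langle\tilde c_i,u_k\rangle=1$, and this maximum is attained by exactly $p$ vectors, which are linearly independent;*

*(c) for $k\ge1$, $u_{k-1}$ is a strictly positive combination of these $p$ vectors.*

The proof uses a symmetric threshold network with an exponentially long transient. Such networks are classical (Goles & Martínez, 1989). We need one that is positive definite and well conditioned after diagonal scaling.

### 3.2. Embedding in a Noisy Training Set

Lemma 3 tolerates only exponentially small errors. We therefore build a training set that contains $2^{n-p}$ copies of the slow instance, each of which sees the noise differently.

Split the $n$ coordinates into $p$ blocks of sizes $n_1,\dots,n_p\ge2$. The first coordinate of a block is its *leader*. For a non-leader $l$, let $l^*$ be the leader of its block. For $c\in\mathbb R^p$, let $\widehat c\in\mathbb R^n$ have the entry $\sqrt{n_j}$ times the $j$-th entry of $c$ at the $j$-th leader, and zeros elsewhere. Put $o=\widehat{\bar e}$ and $\gamma=3(\kappa-1)/\kappa$. Before perturbation, the vectors $z_i$ are as follows.

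| Class | Name | Number | Position |
|---|---|---|---|
| $+$ | core points | $2p-1$ | $\widehat c_i$ |
| $+$ | anchors | $\kappa-1$ | $2o$ |
| $+$ | fillers | the rest | $0$ |
| $-$ | pivot $z_0$ | $1$ | $-\gamma o$ |
| $-$ | selectors $z_{l,\pm}$ | $2(n-p)$ | $-\gamma o+n^3(\pm e_l-e_{l^*})$ |
| $-$ | anchors | $\kappa-1$ | $(1-\gamma)o$ |
| $-$ | fillers | the rest | $-(1+\gamma)o$ |

Let $a$ be the sum of all anchors. By the choice of $\gamma$, we have $a+z_0=0$ before perturbation. We work at this scale with noise level $\sigma\le n^{-5}$, and normalize at the end. We call the noise *moderate* if every noise vector has norm at most $2\sigma\sqrt n$.

Each choice $\pi\in\{\pm1\}^{n-p}$ of signs for the non-leaders defines a subspace

$$V_\pi=\{w:\langle z_{l,\pi_l}-z_0,w\rangle=0\ \text{ for all non-leaders } l\}.$$

Without noise, $V_\pi$ has the orthonormal basis matrix $\bar U_\pi\in\mathbb R^{n\times p}$ whose $j$-th column is supported on block $j$. This column equals $1/\sqrt{n_j}$ at the leader and $\pi_l/\sqrt{n_j}$ at a non-leader $l$. Note that $\bar U_\pi^\top\widehat c=c$ for every $\pi$.

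The matrix with rows $n^{-3}(z_{l,\pi_l}-z_0)$ has all singular values at least $1$ before perturbation, since it contains a signed identity matrix. Moderate noise changes it by at most $4\sigma/n^2$ in operator norm. Hence $V_\pi$ has an orthonormal basis matrix $U_\pi$, depending only on the pivot and the selectors, with

$$\|U_\pi-\bar U_\pi\|=O(\sigma/n^2). \tag{4}$$

For the perturbed core points $z_i$, define $\tilde c_i(\pi)=U_\pi^\top(z_i+a+z_0)$. The next two lemmas hold for large $h$. The first says that Algorithm 1 stays inside an accurate copy.

**Lemma 4** *Suppose that the noise is moderate and $0\le\sigma\le n^{-5}$. Then $F>0$ on the unit sphere. If in addition some $\pi$ satisfies $\|\tilde c_i(\pi)-c_i\|\le10^{-4p}$ for all $i$, then $T\ge3^h$.*

The second says that an accurate copy exists. Its proof adapts the second moment method for random number partitioning (Karmarkar et al., 1986; Turner et al., 2020).

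**Lemma 5** *If $n_j\ge2000p^2$ for all $j$ and $0<\sigma\le n^{-5}$, then both hypotheses of Lemma 4 hold with probability at least $0.99$.*

Theorem 2 now follows. For (i), take $\sigma=0$ and the largest $p=7h+2$ with $2p\le n$. For (ii), take the largest such $p$ with $2000p^3\le n$ and blocks of nearly equal size. Dividing all points by $2n^3$ puts the unperturbed ones in the unit ball and does not change the runs. A noise level of at most $n^{-9}$ after this division corresponds to one of at most $n^{-5}$ before it.

## 4. A Matching Upper Bound

In this section, we show that the exponent $1/3$ is optimal.

**Theorem 6** *There is an absolute constant $C$ such that, for all $n$, $m$, $\nu$, $\sigma$ and all $\bar x_i$ in the unit ball,*

$$E[T]\le(m/\sigma)^{Cn^{1/3}}.$$

In the non-convex case, the vectors $\sum_i\alpha_iz_i$ in (2) fill a neighborhood of the origin. We may therefore assume $m\ge n+2$.

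### 4.1. Geometry of a Run

A *basis* is a set of $n+1$ indices that meets both classes. Write

$$f_k=F(w_k),\qquad\delta_k=\|w_k-w_{k-1}\|,\qquad B_k=\{i:r_i(w_k)=0\}.$$

**Lemma 7** *Almost surely, every run has the following properties for $j,k\ge1$. The set $B_k$ is a basis, and it determines $w_k$ up to sign. There is a maximizer $\alpha^k$ of (2) at $w_k$ such that $\sum_i\alpha_i^kz_i$ is a positive multiple of $w_{k-1}$. Moreover,*

$$f_k\le(1-\delta_k^2/2)f_{k-1}. \tag{5}$$

*Every term of the sum*

$$D(j,k)=\sum_i(\alpha_i^j-\alpha_i^k)\big(r_i(w_j)-r_i(w_k)\big)$$

*is non-negative. If $\delta_j,\delta_k\le1$ and $\Delta=\|w_j-w_k\|$, then*

$$f_k\ge f_j(1-\Delta^2/2-2\delta_j\Delta), \tag{6}$$

$$\big|D(j,k)-(f_j+f_k)\Delta^2/2\big|\le2(f_j\delta_j+f_k\delta_k)\Delta. \tag{7}$$

By (5), the iterates are distinct, so $T\le2m^{n+1}+1$. This is the bound of Takeda and Sugiyama (2008). It proves Theorem 6 for bounded $n$, so we assume from now on that $n$ is large.

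### 4.2. Nearly Degenerate Iterations

For a sufficiently large absolute integer constant $K$, put

$$M=\lceil m/\sigma\rceil,\quad d=\lceil n^{1/3}\rceil,\quad L=2d+1,\quad\Lambda=M^{Kd},\quad\tau=M^{-5n}.$$

Constants in $O(\cdot)$ never depend on $K$. Let $\mathcal E$ be the set of powers of $2$ in $[\tau^5,1]$, so that $|\mathcal E|\le M^3$.

We measure the primal and dual degeneracy of iteration $k$ by two numbers:

- $\theta_k$ is the $L$-th smallest value of $|r_i(w_k)|$ over $i\notin B_k$, or $\infty$ if there are fewer than $L$ such indices;
- $\eta_k$ is the $L$-th smallest value of $\min\{\alpha_i^k,1-\alpha_i^k\}$ over $i\in B_k$.

A *frame* is a pair $(S,H)$ of index sets with $|S|\le n+1+d^2$. Iteration $k\ge2$ *belongs* to the frame if

$$B_{k-1}\cup B_k\subseteq S\quad\text{and}\quad H=\{i\notin S:r_i(w_k)>0\}.$$

Within a frame, a basis is specified by at most $d^2$ indices instead of $n+1$. This is what makes a union bound affordable.

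**Lemma 8** *With probability at least $1-M^{-2n}$, all runs satisfy the following for $k\ge1$.*

*(a) $\|z_i\|\le M^2$ for all $i$.*

*(b) $f_k\ge\tau$, and $|r_i(w_k)|\ge\tau$ for all $i\notin B_k$.*

*(c) Fewer than $d^2$ indices $i\notin B_k$ have $|r_i(w_k)|\le1/\Lambda$.*

*(d) Let $\varepsilon\in\mathcal E$, and consider the iterations that belong to any one frame $(S,H)$. The vectors $w_k$ with $\theta_k\le\varepsilon$ lie within distance $\Lambda\varepsilon$ of a subspace of dimension less than $d$. So do the restrictions $\alpha^k|_S$ with $\eta_k\le\varepsilon$.*

Playing many independent small quantities against a union bound follows the rank arguments for local max-cut (Etscheid & Röglin, 2017). There the quantities are linear in the noise, and the part of the solution that does not move can be eliminated. Here they are rational functions of the noise, and Section 3 shows that the fixed part matters.

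### 4.3. Counting the Iterations

The remaining argument is deterministic. A long stretch of short steps contains an iteration for which the product $\theta_k\eta_k$ is small. By Lemma 8(d) and (7), such iterations fall into a few small clusters. By (5) and (6), no cluster can be visited often.

**Lemma 9** *Under the conclusions of Lemmas 7 and 8, any $\Lambda^8$ consecutive non-final iterations with $k\ge2$ include one with $\delta_k>\Lambda^{-10}$.*

On this event, (5) shows that $\log f_k$ drops by at least $\Lambda^{-20}/2$ in every $\Lambda^8$ iterations. Since $\tau\le f_k\le M^3$, we obtain $T\le\Lambda^{29}$. The complementary event contributes at most $M^{-2n}(2m^{n+1}+1)\le1$ to $E[T]$. This proves Theorem 6.

## 5. Conclusions

We determined how long the Eν-SVC local search can take to terminate. It is exponential in the worst case. When $m$ and $1/\sigma$ are polynomial in $n$ and in the range of Theorem 2, the logarithm of its smoothed complexity lies between $cn^{1/3}$ and $Cn^{1/3}\log n$.

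Apart from this logarithmic gap, two issues remain. Our lower bound requires $\sigma\le n^{-9}$, and we have not tried to optimize this range. Its initial point also depends on the noise. The upper bound covers every initialization, but a better bound may hold for one chosen independently of the data.

## A. Proof of Lemma 3

Let $q=p-1=7h+1$. We first construct a symmetric $q\times q$ matrix $W$ such that the map $s\mapsto\operatorname{sign}(Ws)$ on $\{\pm1\}^q$ has a long orbit.

**The network.** Call the entries of $s$ *switches*. For $0\le j<h$, level $j$ consists of the switches $7j+1,\dots,7j+7$. Level $h$ consists of switch $q$ alone. The first switch of a level is its *request*, and the last is its *reply*.

Set $W_{ii}=100^{-i}$. For $j<h$, let $R$ and $R'$ be the request and the reply of level $j+1$. For $\ell=1,2,3$, with $i=7j+2\ell$ and $\epsilon_\ell=(-1)^{\ell+1}$, set

$$W_{i,i+1}=2W_{i+1,i+1},\qquad W_{i-1,i}=W_{ii}+W_{i,i+1},$$

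$$W_{i-1,R}=2\epsilon_\ell W_{RR},\qquad W_{i,R'}=\epsilon_\ell100^{-q-1}.$$

All other entries above the diagonal are zero. We have $|W_{ii'}|\le2W_{i'i'}$ for $i<i'$. Hence the couplings of a switch $i$ to later switches, together with its couplings of size $100^{-q-1}$, total less than $W_{ii}/10$ in absolute value. This gives the following rules, where $i=7j+2\ell$.

1. Switch $1$ keeps its value.
2. Switch $i+1$ takes the value $s_i$.
3. Switch $R$ takes the sign of $s_{7j+1}-s_{7j+3}+s_{7j+5}$.
4. Switch $i$ keeps its value if $s_{i-1}=s_i$. If $s_{i-1}\ne s_i=s_{i+1}$, its three large terms cancel and it takes the value $\epsilon_\ell s_{R'}$.

In each of these cases, the entry of $Ws$ has absolute value at least $100^{-q-1}$. No other case will occur. If a request and all later switches agree, then the later switches stay unchanged as long as the request does.

Let $N_h=0$ and $N_j=3N_{j+1}+9$. We claim the following. Suppose that the request of level $j$ is held at $\varsigma\in\{\pm1\}$ and that all later switches start at $-\varsigma$. Then they all equal $\varsigma$ after $N_j$ steps, one switch changes in each step, and the reply of level $j$ changes only in the last step.

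This is trivial for $j=h$. For $j<h$, we use downward induction and divide the time into three rounds. At the start of round $\ell$, the first $2\ell-1$ switches of level $j$ equal $\varsigma$, its other switches equal $-\varsigma$, and all later levels equal $-\epsilon_\ell\varsigma$.

By rule 3, $R$ becomes $\epsilon_\ell\varsigma$ in one step and stays so during the round. After $N_{j+1}$ more steps, all later levels equal $\epsilon_\ell\varsigma$, and $R'$ reaches this value only then. Until that time, rule 4 holds switch $7j+2\ell$ at $-\varsigma$. It becomes $\varsigma$ in the next step, and switch $7j+2\ell+1$ follows one step later. This completes the round in $N_{j+1}+3$ steps and proves the claim.

Starting from $s^0=(1,-1,\dots,-1)$, we obtain an orbit $s^0,\dots,s^N$ with $N=N_0\ge3^h$.

**The polyhedron.** Let $G=\operatorname{diag}(10^{-i})$ and $Q=G^{-1}WG^{-1}$. Then $Q_{ii}=1$ and $|Q_{ii'}|\le2\cdot10^{-|i-i'|}$ for $i\ne i'$, so the eigenvalues of $Q$ lie in $[5/9,13/9]$. Identify $\bar e^\perp$ isometrically with $\mathbb R^q$, let $\omega=10^{-q}$, and define

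$$c_0=\bar e,\qquad c_{i,\pm}=(1-\omega10^{-i})\bar e\pm Q^{-1/2}e_i,\qquad u(s)=\bar e+\omega Q^{1/2}Gs.$$

These $2p-1$ vectors $c$ have norm at most $2$, and $\|u(s)-\bar e\|\le\omega$. Moreover,

$$\langle c_0,u(s)\rangle=\langle c_{i,s_i},u(s)\rangle=1,\qquad\langle c_{i,-s_i},u(s)\rangle=1-2\omega10^{-i}\le1-10^{-2q}.$$

For consecutive states $s,s'$ of the orbit, we have $u(s)=\lambda_0c_0+\sum_i\lambda_ic_{i,s'_i}$, where

$$\lambda_i=\omega|(QGs)_i|=\omega10^i|(Ws)_i|\in[10^{-3q-2},\omega],\qquad\lambda_0\ge1-q\omega.$$

The matrix with rows $c_0,c_{1,s_1},\dots,c_{q,s_q}$ has an inverse of norm $O(\sqrt q)$. After perturbation, define $u_k$ by the $p$ equations corresponding to $s^k$. The points, the slacks and the coefficients $\lambda_i$ then change by at most $q^{O(1)}10^{-4q}$. For large $q$, all strict inequalities persist, which proves (a)–(c). Consecutive points are not parallel because their maximizing vectors differ. ∎

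## B. Proof of Lemma 4

Any sum of at most $m$ noise vectors has norm $O(n^{-5/2})$. In particular, $\|a+z_0\|=O(n^{-5/2})$.

**Positivity.** For a unit vector $w$, let $\beta=\max\{0,\max_l(|w_l|-w_{l^*})\}$, and let $\lambda$ be the positive part of the largest leader coordinate. Every leader coordinate is at least $-\beta$, and $\|w\|_\infty\le\lambda+\beta$. In (2), give weight $1$ to the anchors, to the core point corresponding to $\bar e$, and to the best of the pivot and the selectors. Before perturbation, this gives

$$\langle o,w\rangle+n^3\beta\ge\lambda/\sqrt p+(n^3-\sqrt n)\beta\ge\|w\|_\infty/\sqrt p\ge1/n.$$

The noise changes this value by $O(n^{-5/2})$, so $F(w)>0$.

**The run.** Write $U=U_\pi$ and $\tilde c_i=\tilde c_i(\pi)$. Take $u_k$ from Lemma 3 and put $v_k=Uu_k$. Every coordinate of $u_k$ is $(1+o(1))/\sqrt p$, and $v_k=\bar U_\pi u_k+O(\sigma/n^2)$ by (4).

Consider the values $\langle z_i,v_k\rangle$. In the positive class, the anchors have value $2+o(1)$ and the fillers $o(1)$. The largest core value is $1+o(1)$, and it is shared by the $p$ points of Lemma 3(b).

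In the negative class, subtract the value of the pivot. The anchors then have value $1+o(1)$ and the fillers $-1+o(1)$. The selectors $z_{l,\pi_l}$ have value exactly $0$. A selector $z_{l,-\pi_l}$ of block $j$ has value $-(2+o(1))n^3/\sqrt{pn_j}<0$.

By (3), we obtain a maximizer of (2) at $v_k$ by giving weight $1$ to each anchor, total weight $1$ to the $p$ tied core points, and total weight $1$ to the pivot and the selectors $z_{l,\pi_l}$. We now choose these weights.

Let $\mu=1/\langle u_{k-1},u_k\rangle=1+o(1)$. By Lemma 3(c), $\mu u_{k-1}=\sum_i\lambda_i\tilde c_i$ with positive weights on the tied core points. Taking the inner product with $u_k$ gives $\sum_i\lambda_i=1$. The vector $\mu v_{k-1}-\sum_i\lambda_i(z_i+a+z_0)$ is annihilated by $U^\top$. Hence there are numbers $\alpha_l$ with

$$\mu v_{k-1}-\sum_i\lambda_i(z_i+a+z_0)=\sum_l\alpha_l(z_{l,\pi_l}-z_0). \tag{8}$$

At a non-leader $l$ of block $j$, the left side equals $\pi_l(1+o(1))/\sqrt{pn_j}$, because $1/\sqrt{pn_j}\ge1/n$ dominates the noise. On the non-leader coordinates, the right side is $n^3(\operatorname{diag}(\pi)+E)\alpha$ with $\|E\|\le4\sigma/n^2$. Therefore $n^3\alpha_l=(1+o(1))/\sqrt{pn_j}$. Thus $\alpha_l>0$ and $\sum_l\alpha_l<1$, and we give the remaining weight to the pivot.

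By (8), the weighted sum of all points is $\mu v_{k-1}$. Hence $F(w)\ge\mu\langle v_{k-1},w\rangle$ for every $w$, with equality at $v_k$. If equality holds at $w$, then by (3) the points of fractional weight are tied within each class. So $w=Uu$ for some $u$, and $\langle\tilde c_i,u\rangle$ is the same for $p$ independent vectors $\tilde c_i$. It follows that $w$ is a multiple of $v_k$.

Algorithm 1 therefore moves from $v_{k-1}/\|v_{k-1}\|$ to $v_k/\|v_k\|$ for $k=1,\dots,N$. ∎

## C. Proof of Lemma 5

The noise is moderate with probability at least $1-me^{-n/2}$. Condition on the noise of the pivot and the selectors, and assume that this part is moderate. This fixes all $U_\pi$.

Let $p'=2p-1$. Consider the $p'\times n$ matrix whose rows are the noise parts of the vectors $z_i+a$, where $i$ ranges over the core points. It equals $\sigma\Sigma^{1/2}\Gamma$, where $\Sigma=I+(2\kappa-2)\mathbf 1\mathbf 1^\top$ and $\Gamma$ has independent standard Gaussian entries. Let $\zeta_0$ be the noise of the pivot. The matrix with rows $\tilde c_i(\pi)-c_i$ is then

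$$\sigma\Sigma^{1/2}(\Gamma U_\pi-Y_\pi),$$

where $-\sigma\Sigma^{1/2}Y_\pi$ has the fixed rows $(U_\pi-\bar U_\pi)^\top\widehat c_i+U_\pi^\top\zeta_0$.

We have $\|\widehat c_i\|\le2\sqrt n$ and $\|\Sigma^{-1/2}\mathbf 1\|^2\le1/(2\kappa-2)\le1/(2n)$. With (4), these give $\|Y_\pi\|_F\le\sqrt2+o(1)\le2$. Also $\sigma\|\Sigma^{1/2}\|\le1$.

Let $A_\pi$ be the event that every column of $\Gamma U_\pi-Y_\pi$ has norm at most $10^{-5p}$. It suffices that some $A_\pi$ occurs. Let $X$ be the average of $1_{A_\pi}/P(A_\pi)$ over $\pi$. Then $E[X]=1$ and $P(X>0)\ge1/E[X^2]$.

Fix $\pi$ and $\pi'$. The matrix $\bar U_\pi^\top\bar U_{\pi'}$ is diagonal, with entries $\varrho_1,\dots,\varrho_p$. Let $J=\{j:|\varrho_j|\le1/2\}$, and let $A'\supseteq A_{\pi'}$ be the event that imposes the conditions of $A_{\pi'}$ only on the columns in $J$.

The columns of $\Gamma U_{\pi'}$ are independent standard Gaussian vectors in $\mathbb R^{p'}$. Each satisfies its condition with probability at least $e^{-30p^2}$, by the volume of the ball and the bound on its center. Therefore

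$$P(A_{\pi'})\ge e^{-30p^2(p-|J|)}P(A').$$

Let $R$ consist of the columns of $U_\pi^\top U_{\pi'}$ indexed by $J$. By (4), $\|R\|\le0.6$ and $\|R\|_F^2\le2\sum_{j\in J}\varrho_j^2+8p/n^4$. The rows of $(\Gamma U_\pi,(\Gamma U_{\pi'})_J)$ are independent, with covariance

$$\begin{pmatrix}I&R\\R^\top&I\end{pmatrix}.$$

This covariance has determinant $\det(I-R^\top R)\ge e^{-2\|R\|_F^2}$, and its inverse is at least $(1-\|R\|)I$. On $A_\pi\cap A'$, the squared norms of the rows sum to at most $10$. There, the ratio of the joint density to the product of the two marginal densities is at most

$$\exp\big(p'\|R\|_F^2+5\|R\|\big)\le\exp\big(3p\|R\|_F^2+7/p\big).$$

Combining these estimates gives

$$\frac{P(A_\pi\cap A_{\pi'})}{P(A_\pi)P(A_{\pi'})}\le(1+o(1))\prod_{j\in J}e^{6p\varrho_j^2}\prod_{j\notin J}e^{30p^2}.$$

For independent uniform $\pi$ and $\pi'$, the $\varrho_j$ are independent, and $|\varrho_j|$ is distributed as the absolute value of the mean of $n_j$ random signs. The standard sub-Gaussian bounds give

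$$E[e^{6p\varrho_j^2}]\le(1-12p/n_j)^{-1/2}\le e^{12p/n_j},\qquad P(|\varrho_j|>1/2)\le2e^{-n_j/8}.$$

Since $n_j\ge2000p^2$, we conclude that

$$E[X^2]\le(1+o(1))\prod_j\big(e^{12p/n_j}+2e^{30p^2-n_j/8}\big)\le e^{0.006}+o(1).$$

Both hypotheses of Lemma 4 thus hold with probability at least $e^{-0.006}-o(1)>0.99$. ∎

## D. Proof of Lemma 7

Define $\tilde z_i\in\mathbb R^{n+2}$ by $\langle\tilde z_i,(w,t_+,t_-)\rangle=\langle z_i,w\rangle-t_{y_i}$. Almost surely, any family of at most $n+2$ of these vectors that meets both classes is linearly independent. A non-zero vector $(w,t)$ orthogonal to such a family has $w\ne0$. The set $B_k$ meets both classes by definition. Hence $|B_k|\le n+1$, and a basis determines a unit vector $w$ up to sign.

Suppose that $|B_k|\le n$. Then some non-zero $(u,t)$ is orthogonal to all $\tilde z_i$ with $i\in B_k$ and satisfies $u\perp w_{k-1}$. Moving $\widehat w_k$ slightly in the directions $\pm u$ preserves the signs of all residuals. By (3), $F$ is affine on this segment, so the whole segment is optimal in Step 2. This contradicts extremality. Thus $B_k$ is a basis.

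Optimality in Step 2 gives a maximizer $\alpha^k$ with $g_k:=\sum_i\alpha_i^kz_i=\mu_kw_{k-1}$. Taking the inner product with $\widehat w_k$ shows that $\mu_k=F(\widehat w_k)\in(0,f_{k-1}]$. Then $f_k=\langle g_k,w_k\rangle=\mu_k(1-\delta_k^2/2)$, which proves (5).

The vector $g_k-f_kw_k$ is the component of $g_k$ orthogonal to $w_k$. For $\delta_k\le1$, this gives

$$\|g_k-f_kw_k\|\le\mu_k\delta_k\le2f_k\delta_k. \tag{9}$$

Inequality (6) follows from $f_k\ge\langle g_j,w_k\rangle=f_j+\langle g_j,w_k-w_j\rangle$, together with (9) and $\langle w_j,w_k-w_j\rangle=-\Delta^2/2$.

The terms of $D(j,k)$ are non-negative by (3). Since $\alpha^j-\alpha^k$ sums to zero in each class, $D(j,k)=\langle g_j-g_k,w_j-w_k\rangle$. Now (7) follows from (9) and the identity $\langle f_jw_j-f_kw_k,w_j-w_k\rangle=(f_j+f_k)\Delta^2/2$. ∎

## E. Proof of Lemma 8

We use the following standard consequence of the area formula.

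**Lemma 10** *Let $X$ be a Gaussian vector in $\mathbb R^N$ with covariance $\sigma^2I$. Let $\varphi_1,\dots,\varphi_P$ be rational functions whose numerators and denominators have degree at most $\ell$. Consider the event that, at $X$, the denominators are non-zero, $\max_i|\varphi_i|\le\varepsilon$, and $\|\sum_ic_i\nabla\varphi_i\|\ge\gamma\|c\|$ for all $c$ in some $q$-dimensional subspace. Its probability is at most $\big(P^2N^2\ell\varepsilon/(\sigma\gamma)\big)^q$.*

*Proof.* On this event, the Jacobian has $q$ singular values of size at least $\gamma$. By the Cauchy–Binet formula, the squares of its $q\times q$ minors sum to at least $\gamma^{2q}$. There are at most $(PN)^q$ minors, so one has absolute value at least $(\gamma/(PN))^q$.

Fix this minor and the $N-q$ variables outside it. By Bézout's theorem, the resulting map on $\mathbb R^q$ takes each value at no more than $\ell^q$ regular points. By the area formula, the relevant set has volume at most $(2\varepsilon\ell PN/\gamma)^q$. The Gaussian density is at most $(2\sigma)^{-q}$. Summing over the minors completes the proof. ∎

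**Parts (a)–(c).** Each of these fails with probability at most $M^{-3n}$. For (a), this is the Gaussian tail bound.

There are at most $m^{n+1}$ bases. Fix one, and let $(w,t)$ with $\|w\|=1$ be orthogonal to its vectors $\tilde z_i$. Given the points of the basis, the numbers $\langle\tilde z_i,(w,t)\rangle$ for the other indices are independent Gaussians of variance $\sigma^2$. One of them is smaller than $\tau$ in absolute value with probability at most $M\tau$. At least $d^2$ of them are at most $1/\Lambda$ in absolute value with probability at most $(M/\Lambda)^{d^2}$.

For the bound on $f_k$, we may assume $\kappa\ge1$ throughout the proof of Theorem 6. Indeed, for $\kappa<1$, the function $F$ is a positive multiple of the one for $\kappa=1$, so the runs are the same. The pair $\pm w$ depends only on differences within classes. These are independent of the mean noise $\bar\zeta$ of the positive class, which adds $\kappa\langle\bar\zeta,w\rangle$ to $F(w)$. Thus each of $F(\pm w)$ is conditionally Gaussian with standard deviation at least $1/M$, and it lies in $[-\tau,\tau]$ with probability at most $M\tau$.

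A union bound over the bases, with $d^3\ge n$, proves (b) and (c).

**Part (d): a reduction.** Suppose that a finite set of vectors is not within distance $\Lambda\varepsilon$ of any subspace of dimension less than $d$. Choose $d$ of them that span the largest volume. Each is at distance more than $\Lambda\varepsilon$ from the span of the others, since otherwise an exchange would increase the volume. The sum of the inverse squares of these distances equals the sum of the inverse squares of the singular values. Hence the matrix with these $d$ columns has least singular value at least

$$\gamma=\Lambda\varepsilon/\sqrt d.$$

We show that such a $d$-tuple of iterations is unlikely to exist. Let $Z$ be the matrix with rows $z_i$. For an iteration $k$, let $v_k$ be $w_k$ divided by a coordinate of largest absolute value, so that $1\le\|v_k\|\le\sqrt n$. Once $B_k$ and this coordinate are specified, Cramer's rule expresses $v_k$ and its thresholds $t^k=(t^k_+,t^k_-)$ as rational functions of $Z$ of degree $O(n)$. They are determined by the normalization and by

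$$\langle\tilde z_i,(v_k,t^k)\rangle=0\qquad(i\in B_k). \tag{10}$$

**Part (d): the primal vectors.** For each of the $d$ chosen iterations, take a set $E_k$ of $L$ indices outside $B_k$ with $|r_i(w_k)|\le\varepsilon$. Put $\varphi_{k,i}=\langle\tilde z_i,(v_k,t^k)\rangle$ for $i\in E_k$. Then $|\varphi_{k,i}|\le\sqrt n\,\varepsilon$.

Differentiating (10) shows that the variation of $(v_k,t^k)$ is a linear function of the numbers $\langle\mathrm dz_j,v_k\rangle$ with $j\in B_k$. Thus the gradient of $\varphi_{k,i}$ with respect to $Z$ is $b_{k,i}v_k^\top$, where $b_{k,i}-e_i$ is supported on $B_k$.

For any coefficients $c_{k,i}$, the vector $b_k=\sum_ic_{k,i}b_{k,i}$ has the entries $c_{k,i}$ on $E_k$. Passing from $w_k$ to $v_k$ does not decrease the least singular value. Therefore

$$\Big\|\sum_{k,i}c_{k,i}\nabla\varphi_{k,i}\Big\|=\Big\|\sum_kb_kv_k^\top\Big\|_F\ge\gamma\|c\|.$$

Lemma 10 with $q=d^2$ bounds the probability for one fixed family of functions by

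$$\big(M^{O(1)}/\Lambda\big)^{d^2}. \tag{11}$$

There are $M^{O(d^3)}$ choices of $S$ and $\varepsilon$. Each iteration then requires $S\setminus B_k$, $E_k$ and one coordinate, for which there are $M^{O(d^2)}$ choices. So there are $M^{O(d^3)}$ families in total. For large $K$, the total probability is at most $M^{-3n}$.

**Part (d): the dual vectors.** Fix $S$ and condition on the points outside $S$. If some iteration belongs to $(S,H)$, then $H$ is cut out of the fixed vectors $\tilde z_i$, $i\notin S$, by a half-space through the origin. By Sauer's lemma, there are at most $(m+1)^{n+2}$ such sets $H$.

For each chosen iteration, specify $B_k$, $B_{k-1}$, the normalizing coordinate of $v_{k-1}$, and the values $\alpha_i^k\in\{0,1\}$ on $S\setminus B_k$. The values on $B_k$ are then determined by the linear system

$$\sum_i\alpha_i^kz_i=\mu v_{k-1},\qquad\sum_{i\in I_\pm}\alpha_i^k=\kappa \tag{12}$$

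in the unknowns $\alpha^k|_{B_k}$ and $\mu$. This system is non-singular. Indeed, a homogeneous solution satisfies $\sum_{i\in B_k}\alpha_i\tilde z_i=\mu(v_{k-1},0,0)$. Pairing with $(v_k,t^k)$ gives $\mu=0$, because $\langle w_{k-1},w_k\rangle>0$. Independence then gives $\alpha=0$.

Hence each $\alpha_i^k$ is a rational function of degree $O(n)$ of the rows in $S$. Take a set $E_k\subseteq B_k$ of $L$ indices at which $\alpha_i^k$ is within $\varepsilon$ of $0$ or $1$. Let $\varphi_{k,i}$ be $\alpha_i^k$ or $\alpha_i^k-1$ accordingly. Again there are $M^{O(d^3)}$ families in total.

Let $V$ be the span of the $d$ vectors $v_{k-1}$, and put

$$\mathcal U_k=\{u\in V^\perp:\langle z_i,u\rangle=0\ \text{ for } i\in B_k\setminus E_k\}.$$

Its dimension is at least $n-d-(n+1-L)=d$. For $u_k\in\mathcal U_k$, define $c_{k,i}=\langle z_i,u_k\rangle$ for $i\in E_k$. This map is injective: if all $c_{k,i}$ vanish, then $u_k$ is parallel to $w_k$ and orthogonal to $w_{k-1}$, so $u_k=0$. The vectors $c$ obtained in this way therefore form a space of dimension at least $d^2$. Under (a), they satisfy $\|c\|^2\le M^6\sum_k\|u_k\|^2$.

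Consider a variation $\mathrm dZ$ that is supported on the rows in $S$ and vanishes on $V$. By (10), it leaves every $v_{k-1}$ unchanged. Differentiating the first equation of (12), pairing with $u_k$, and summing over the chosen iterations gives

$$\sum_{k,i}c_{k,i}\,\mathrm d\varphi_{k,i}=-\langle A,\mathrm dZ\rangle,\qquad A=\sum_k(\alpha^k|_S)\,u_k^\top.$$

The matrix $A$ is itself such a variation. Consequently,

$$\Big\|\sum_{k,i}c_{k,i}\nabla\varphi_{k,i}\Big\|\ge\|A\|_F\ge\gamma\Big(\sum_k\|u_k\|^2\Big)^{1/2}\ge\gamma M^{-3}\|c\|.$$

Lemma 10 again gives (11). So the probability that (a) holds and the dual statement fails is at most $M^{-3n}$. Adding the five failure probabilities proves Lemma 8. ∎

## F. Proof of Lemma 9

Suppose that $\Lambda^8$ consecutive iterations, starting at $k_0\ge2$, all have $\delta_k\le\Lambda^{-10}$. Their iterates, and also $w_{k_0-1}$, are within $\Lambda^{-2}$ of $w_{k_0}$. By (6), their values $f_k$ lie in $[f/2,f]$, where $f=f_{k_0}$.

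By Lemma 8(a), each $r_i$ is $2M^2$-Lipschitz. Let $S=\{i:|r_i(w_{k_0})|\le1/\Lambda\}$. Outside $S$, the residuals keep their non-zero signs. By Lemma 8(c), all our iterations therefore belong to one frame $(S,H)$. Consecutive bases differ, so Lemma 8(b) gives $\delta_k\ge\tau/(2M^2)\ge\tau^2$.

Cut the iterations into $\Lambda^7$ consecutive *segments* of length $\Lambda$. The *scale* of a segment is the number $\delta\in\mathcal E$ such that its longest step lies in $(\delta/2,\delta]$. Two iterates of the segment are at distance at most $\Lambda\delta$. By (7), they satisfy

$$D(j,k)\le\Xi:=2f\Lambda^2\delta^2. \tag{13}$$

**Step 1: every segment contains a doubly degenerate iteration.** For a given basis $B$, at most $2(m+1)^{4L}$ iterations $j$ have $|B_j\setminus B|<2L$. For large $K$, this number is less than $\Lambda/M^3$.

In particular, for every $k$ in the segment, some $j$ in the segment has $|B_j\setminus B_k|\ge L$. Hence $\tau\le\theta_k\le2M^2\Lambda\delta\le1$. By the pigeonhole principle, there is $\theta\in\mathcal E$ such that at least $\Lambda/M^3$ iterations of the segment have $\theta_k\in(\theta/2,\theta]$. Two of them, $j$ and $k$, satisfy $|B_k\setminus B_j|\ge2L$.

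Since $\theta_j>\theta/2$, at least $L$ indices $i\in B_k\setminus B_j$ have $|r_i(w_j)|>\theta/2$. For these indices, $\alpha_i^j\in\{0,1\}$, and the $i$-th term of $D(j,k)$ is $|\alpha_i^k-\alpha_i^j|\,|r_i(w_j)|$. From (13), we obtain

$$\theta_k\le\theta,\qquad\eta_k\le2\Xi/\theta.$$

We call $k$ the *representative* of the segment.

**Step 2: the representatives form few clusters.** Consider all representatives with given $\delta$ and $\theta$. Let $\varepsilon$ be the power of $2$ in $[2\Xi/\theta,4\Xi/\theta)$. Since $f\ge\tau$, $\delta\ge\tau^2$ and $\theta\le1$, we have $\varepsilon\ge\tau^5$. Put

$$\gamma_1=M^2\Lambda\theta,\qquad\gamma_2=\Lambda\varepsilon.$$

By Lemma 8(d), the vectors $w_k$ are within $\Lambda\theta$ of a subspace of dimension less than $d$. Allowing for the two thresholds, each residual vector $r(w_k)$ is entrywise within $\gamma_1$ of a vector $\bar r^k$ in a fixed subspace of dimension at most $d+1$.

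Likewise, each $\alpha^k|_S$ is within $\gamma_2$ of a vector $\bar\alpha^k$ in a fixed subspace of dimension less than $d$. If $\varepsilon>1$, the zero subspace serves this purpose.

The *type* of $k$ is the list of signs of

$$\bar r_i^k-\gamma_1,\quad\bar r_i^k+\gamma_1,\quad\bar\alpha_i^k-\gamma_2,\quad\bar\alpha_i^k-1+\gamma_2\qquad(i\in S).$$

A family of $N$ affine functions on $\mathbb R^\ell$ has at most $(2N+1)^\ell$ sign patterns. So there are $M^{O(d)}$ types.

Let $j$ and $k$ have the same type, and consider the $i$-th term of $D(j,k)$.

- If $i\notin S$ or $|\bar r_i^k|>\gamma_1$, the two residuals have the same non-zero sign. By (3), the weights agree and the term vanishes.
- If $\gamma_2<\bar\alpha_i^k<1-\gamma_2$, both weights lie in $(0,1)$. By (3), both residuals are zero and the term vanishes.
- Otherwise, the residuals differ by at most $4\gamma_1$ and the weights by at most $2\gamma_2$.

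With $\Delta=\|w_j-w_k\|$, inequality (7) now gives

$$f\Delta^2/2-4f\delta\Delta\le D(j,k)\le8m\gamma_1\gamma_2\le64M^3\Lambda^4f\delta^2.$$

It follows that $\Delta\le\Lambda^3\delta$.

**Step 3: every cluster is small.** Suppose that $N$ representatives share the same $\delta$, $\theta$ and type. Let $j$ be the first and $k$ the last. By (6), Step 2 and $\delta\le2\Lambda^{-10}$,

$$f_k/f_j\ge1-\Lambda^6\delta^2\ge\exp(-2\Lambda^6\delta^2).$$

At least $N-2$ segments of scale $\delta$ lie between $j$ and $k$, and each contains a step longer than $\delta/2$. By (5),

$$f_k/f_j\le\exp\big(-(N-2)\delta^2/8\big).$$

Hence $N\le16\Lambda^6+2$.

There are $M^{O(d)}$ choices of $\delta$, $\theta$ and the type, which is at most $\Lambda/20$ for large $K$. The number of segments is therefore less than $\Lambda^7$, a contradiction. ∎
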